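# Tight Bounds on the Smoothed and Average-Case Complexity of Efficient Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient global optimization converges much faster on random functions than its worst-case theory predicts. We quantify this gap. The objective is an adversarial function of norm at most $R$ in a reproducing kernel Hilbert space (RKHS), plus $\sigma$ times a Gaussian process with the same kernel. Evaluations are exact, and we study the expected simple regret after a fixed number $T$ of them. We prove a lower bound for every kernel whose process has continuous paths, and match it for two standard kernels on $[0,1]^d$. For the Matérn kernel with any smoothness $\nu>0$, regret $\epsilon\ll\sigma$ requires
$$\Theta\Big((R/\sigma)^{d/\nu}\log\tfrac{\sigma}{\epsilon}+\big(\log\tfrac{\sigma}{\epsilon}\big)^{1+\frac{d}{2\nu}}\Big)$$
evaluations. For the squared exponential kernel and fixed $R/\sigma$, the optimal regret is $\sigma\exp(-\Theta(T^{1+1/d}\log T))$. The constants depend on the kernel and on $d$. The lower confidence bound algorithm attains both rates, with a weight depending on $T$, $R$ and $\sigma$. For both kernels, the logarithm of the inverse average-case regret has the order of the metric entropy of the RKHS unit ball at the scale of the worst-case regret.

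## 1 Introduction

Many design problems, from hyperparameter tuning to controller calibration, require minimizing a function that can only be evaluated at great cost. Efficient global optimization [14] fits a kernel model to past evaluations and uses it to select the next one. The basic theoretical question is how many evaluations this takes.

The worst case over an RKHS ball is well studied. Bull [3] found the optimal rate for the Matérn kernel. Xu, Jiang, Maddalena and Jones [25] gave a lower bound for general kernels in terms of metric entropy. However, a fixed grid is essentially optimal in the worst case, so these results cannot explain the success of adaptive algorithms. The experiments in [25] show a large gap between average and adversarial performance, and that paper leaves the average-case rate open.

We determine this rate for both kernels treated in [25]. We do so in a smoothed model: an adversary picks $f$ with $\|f\|_{\mathcal H}\le R$, and the algorithm minimizes $f+\sigma G$, where $G$ is the Gaussian process of the kernel. Setting $R=0$ gives the average case, and letting $\sigma\to0$ recovers the worst-case problem. Table 1 summarizes the results.

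| Works | Setting | SE kernel | Matérn kernel |
|---|---|---|---|
| [3, 25] | worst case | $\Omega((\log\frac R\epsilon)^{d/2-1})$, $O((\log\frac R\epsilon)^{d})$ | $\Theta((R/\epsilon)^{d/\nu})$ |
| [5, 11] | average case | N/A | Brownian motion only: $\Omega(L\log L)$, $O(L^2)$ |
| This paper | average case | $\Theta((L/\log L)^{d/(d+1)})$ | $\Theta(L^{1+d/(2\nu)})$ |
| This paper | smoothed | the same, for fixed $R/\sigma$ | $\Theta((R/\sigma)^{d/\nu}L+L^{1+d/(2\nu)})$ |

*Table 1. Noiseless evaluations needed for accuracy $\epsilon$, with $L=\log(\sigma/\epsilon)$ large. SE stands for squared exponential. The criteria in [5, 11] differ somewhat from ours. In particular, [11] bounds the expected number of evaluations.*

Our contributions are as follows.

- We prove an average-case lower bound for every kernel with continuous sample paths. It holds for all adaptive and randomized algorithms.
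- We show that the lower confidence bound (LCB) algorithm matches it for the SE and Matérn kernels, up to constants in the exponent. For the Matérn kernel, our two-sided bound holds for all $T$, $R$ and $\sigma$. It therefore describes the whole transition from the worst case to the average case.
- We prove a multiscale isolation theorem. For a Matérn field plus any continuous drift, the number of near-optimal dyadic cubes, summed over $J$ scales, is $O(J)$ with an exponential tail. No nondegeneracy of the minimum is assumed.

## 2 Related work

**Worst-case Complexity.** Besides [3, 25], Iwazaki [13] shows that the noiseless confidence bound algorithm is nearly worst-case optimal for both kernels. Krieg [15] bounds the gain from randomization on convex symmetric classes. Ma and Scarlett [19] give a general-kernel lower bound for noisy evaluations.

**Average-case Analysis for Brownian Motion.** The best non-adaptive error has order $T^{-1/2}$ [22], while adaptive algorithms reach every polynomial order [6]. Grill, Valko and Munos [11] reach accuracy $\epsilon$ with probability $1-\epsilon$ using $O(\log^2(1/\epsilon))$ evaluations in expectation. Their proof bounds the expected number of near-optimal dyadic points at each scale, and it is the closest precursor of our isolation theorem. Calvin [5] proves a lower bound of order $\log(1/\epsilon)\log\log(1/\epsilon)$.

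**Convergence under Gaussian Process Priors.** Grünewälder et al. [12] obtain polynomial bounds on the expected regret for Hölder covariances. De Freitas, Smola and Zoghi [8] obtain nearly exponential convergence with high probability for smooth kernels. They assume regular growth near the optimum, and their constants depend on the sample path, so the result does not bound the expectation. Measuring difficulty by counting near-optimal cells is standard in optimistic optimization [21].

**Smoothed Analysis and Isolation.** Smoothed analysis is due to Spielman and Teng [23]. Cortild and Cartis [7] apply it to continuous optimization with random quadratic perturbations. The principle that random weights isolate an optimum comes from discrete optimization [1, 20]. Our multiscale version uses a Peierls-type counting argument.

**Covering Numbers and Small Balls.** Kuelbs and Li [16] and Li and Linde [18] relate the metric entropy of an RKHS ball to the probability that the Gaussian process is uniformly small. Entropy enters our lower bound through this relation.

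## 3 Problem Statement

Let $\mathcal H$ be the RKHS of a kernel $k$ on $\mathcal X\subset\mathbb R^d$, and write $k_x=k(x,\cdot)$.

**Assumption 3.1.** $\mathcal X$ is compact, $k$ is continuous, and $k(x,x)\le1$.

**Assumption 3.2.** The centered Gaussian process $G$ with covariance $k$ has continuous sample paths.

Given $R\ge0$ and $\sigma>0$, our problem is
$$\min_{x\in\mathcal X}F(x),\qquad F=f+\sigma G,\qquad \|f\|_{\mathcal H}\le R,$$
where $f$ is fixed before $G$ is drawn. An algorithm knows $k,R,\sigma$ and the budget $T$. It selects $x_t$ as a measurable function of the earlier observations and an independent random seed, and then observes $F(x_t)$ exactly. We write $\Delta(x)=F(x)-\min F$.

**Definition 3.3 (Smoothed regret).** The simple regret is $r_{(T)}=\min_{t\le T}\Delta(x_t)$. The optimal smoothed regret is
$$e_T(R,\sigma)=\inf_{\text{algorithms}}\ \sup_{\|f\|_{\mathcal H}\le R}\mathbb E\,r_{(T)}.$$

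The optimal average-case regret is $e_T(0,1)$. Taking $f=0$ shows that $e_T(R,\sigma)\ge\sigma e_T(0,1)$.

## 4 Preliminary

The positive constants $c,C$ depend only on the kernel and its domain, and may change from line to line. For points, $|x-y|$ is the maximum-norm distance.

**Definition 4.1 (Posterior).** Let $\sum_{i\le t}c_i(x)k_{x_i}$ be the orthogonal projection of $k_x$ onto $\operatorname{span}\{k_{x_1},\dots,k_{x_t}\}$, with coefficients of least Euclidean norm. Put
$$m_t(x)=\sum_{i\le t}c_i(x)F(x_i),\qquad s_t(x)=\Big\|k_x-\sum_{i\le t}c_i(x)k_{x_i}\Big\|_{\mathcal H}.$$

**Definition 4.2 (LCB).** The LCB algorithm with weight $B$ takes $x_t$ to be a measurably selected minimizer of $m_{t-1}-Bs_{t-1}$.

**Definition 4.3 (Complexity measures).** Let $\mathcal N(\epsilon)$ be the $\epsilon$-covering number of the unit ball of $\mathcal H$ in $\|\cdot\|_\infty$. Put
$$g_T=\inf_{x_1,\dots,x_T}\max_x s_T(x),\qquad \phi(a)=-\log\mathbb P(\|G\|_\infty\le a).$$

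The quantity $g_T$ is essentially the deterministic worst-case regret on the unit ball. That regret is at least $g_T$ after $T$ evaluations, and at most $2g_T$ after $T+1$.

**Proposition 4.4 ([16, 18]).** *If $\log\mathcal N(\epsilon)=O(\epsilon^{-\gamma})$ with $0<\gamma<2$, then $\phi(a)\le C(1+a^{-2\gamma/(2-\gamma)})$ for all $a>0$.*

We also use three standard Gaussian facts (see [2]).

**(G1)** Given the seed and the first $t$ observations, $G(x)-\sum_i c_i(x)G(x_i)$ has law $N(0,s_t(x)^2)$. The point $x$ may depend on this information.

**(G2)** Let $\mu$ be the law of $f+G$ for a continuous $f$. For measurable $A$, $u\in\mathcal H$ and $0<\eta\le1$,
$$\mu(A-u)\ge\mu(A)^{1+\eta}\exp(-\|u\|_{\mathcal H}^2/\eta).$$
This follows from the Cameron–Martin formula and Hölder's inequality with exponent $1+\eta$.

**(G3)** Suppose that
$$\mathcal X=[0,1]^d,\qquad \|k_x-k_y\|_{\mathcal H}\le C|x-y|^\kappa\quad\text{for some }\kappa>0.\tag{1}$$
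By Dudley's entropy bound, Assumption 3.2 then holds, $\mathbb E\|G\|_\infty^2\le C$, and $\mathbb E\sup_{|x-y|\le\delta}|G(x)-G(y)|\le C\delta^{\kappa/2}$.

## 5 Main Results

The adversary in [25] shows the algorithm only zeros and hides a dip at an unvisited point. A Gaussian process can imitate this strategy at a cost in probability. Staying within $\pm a$ costs $\phi(a)$ in the exponent, and hiding a dip of depth comparable to $a$ costs about $a^2/g_T^2$. We prove the resulting lower bound here. The kernel-specific proofs are in the Appendix.

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, if $g_T>0$, then for every $a>0$,*
$$e_T(0,1)\ge g_T\exp\big(-8-4\phi(a)-6a^2/g_T^2\big).$$

*Proof.* Run any algorithm on $G$, and let $z$ maximize $s_T$, so that $s_T(z)\ge g_T$. By (G1), $Z=(G(z)-m_T(z))/s_T(z)$ is standard normal and independent of the run.

Put $v=\sqrt{2\phi(a)}$, so that $\mathbb P(Z<-v)\le\frac12e^{-\phi(a)}$. The event
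$$D=\Big\{\min_{t\le T}G(x_t)\ge-a,\ \ m_T(z)\le a+v\,s_T(z)\Big\}$$
is determined by the run and contains $\{\|G\|_\infty\le a,\ Z\ge-v\}$. Hence $\mathbb P(D)\ge\frac12e^{-\phi(a)}$.

Let $w=v+1+2a/g_T$. On $D\cap\{Z\le-w\}$ we have $G(z)\le-a-g_T$, and so $r_{(T)}\ge g_T$. Moreover,
$$\mathbb P(Z\le-w)\ge\frac{e^{-(w+1)^2/2}}{\sqrt{2\pi}}\ge\frac{\exp(-3\phi(a)-6-6a^2/g_T^2)}{\sqrt{2\pi}}.$$
The claim follows by independence. ∎

**Corollary 5.2.** *If in addition $\log\mathcal N(\epsilon)=O(\epsilon^{-\gamma})$ with $0<\gamma<2$, then $e_T(0,1)\ge\exp(-Cg_T^{-\gamma})$.*

*Proof.* Take $a=g_T^{1-\gamma/2}$ and apply Proposition 4.4. ∎

### 5.1 Comparison with upper bounds for commonly used kernels

From now on $\mathcal X=[0,1]^d$. For a run of LCB with weight $B$, define the event
$$\mathcal E=\{0<\Delta(x_t)\le4B\,s_{t-1}(x_t)\ \text{ for all }t\le T\}.$$
The usual confidence argument [24] shows that the regret outside $\mathcal E$ is negligible.

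**Lemma 5.3.** *Assume (1), and let $B=R+\sigma\beta$ with $\beta\ge1$. For every $f$ with $\|f\|_{\mathcal H}\le R$,*
$$\mathbb E[r_{(T)}\mathbf 1_{\mathcal E^c}]\le C(R+\sigma)\sqrt T\,e^{-c\beta^2}.$$

On $\mathcal E$, slow convergence requires many near-optimal points whose values are hard to predict from one another. We show that such configurations are rare.

#### 5.1.1 Squared Exponential kernel

Let $k(x,y)=\exp(-\|x-y\|_2^2/\ell^2)$, which satisfies (1) with $\kappa=1$. For $E\subset\mathcal X$, define the width
$$w_n(E)=\inf_{\dim V\le n}\ \sup_{x\in E}\operatorname{dist}_{\mathcal H}(k_x,V).$$
The first lemma says that near-optimal sets have small width. The second says that a constant factor in the dimension squares the width, for every set.

**Lemma 5.4.** *Let $F=f+G$ with $f$ continuous. For $n\ge1$ and $\epsilon,\eta\in(0,1]$,*
$$\mathbb P\big(w_n(\{\Delta\le\epsilon\})>\eta\big)\le\big(Cn^{2d}\epsilon\,\eta^{-2d-1}\big)^n.$$

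**Lemma 5.5.** *For every $E\subset\mathcal X$ and $n\ge1$, we have $w_{2^{d+2}n}(E)\le Cw_n(E)^2$.*

**Theorem 5.6.** *For the SE kernel there are $c,C>0$ such that, whenever $T^{1/d}\log T\ge C\log(2+R/\sigma)$,*
$$\sigma\exp\big(-CT^{1+1/d}\log T\big)\le e_T(R,\sigma)\le\sigma\exp\big(-cT^{1+1/d}\log T\big).$$
*LCB with weight $R+\sigma(T^{1+1/d}\log T)^{1/2}$ attains the upper bound.*

Thus the expected regret decays faster than exponentially in every fixed dimension.

#### 5.1.2 Matérn kernel

We use only the following property of the Matérn kernel with smoothness $\nu>0$ (see [3]).

**Assumption 5.7.** $\mathcal H$ is the space of restrictions to $[0,1]^d$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm.

Let $h_j=2^{-j}$. Let $\mathcal D_j$ be the partition of $\mathcal X$ into dyadic cubes of side $h_j$, taken half-open except at the upper faces of $\mathcal X$. We call these the cubes of level $j$.

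**Lemma 5.8.** *Under Assumption 5.7 there is $C_1\ge1$ such that, on $\mathcal E$, we have $T\le C\sum_{j\ge0}M_j$. Here $M_j$ is the number of cubes of $\mathcal D_j$ that contain a query $x_t$ with $\Delta(x_t)\le C_1Bh_j^\nu$.*

The next theorem is the key step.

**Theorem 5.9 (Multiscale isolation).** *Under Assumption 5.7 there are $\theta\in(0,1]$ and $c,C>0$ with the following property. Let $F=f+G$, where $f$ is any continuous function. Let $N_j$ be the number of cubes of $\mathcal D_j$ that meet $\{\Delta\le\theta h_j^\nu\}$. Then for all integers $J\ge0$ and all $v\ge0$,*
$$\mathbb P\Big(\sum_{j=0}^JN_j\ge v\Big)\le C\,2^{\nu J}e^{-cv}.$$

We sketch the idea. The near-optimal cubes form a tree, and each side branch is a near-tie with the minimum. A union bound over trees is too weak, because a branch has too many possible positions. Instead, we lower the side branches by different amounts, which can be done in many ways at little Gaussian cost. The tree can be recovered from the local minimizers of the modified function and a short description. The modified events therefore overlap little, which forces the original event to be rare.

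**Theorem 5.10.** *Under Assumption 5.7, put*
$$B=R+\sigma T^{\frac{\nu}{2\nu+d}},\qquad \Lambda=T(\sigma/B)^{d/\nu}.$$
*For all $T\ge1$, $R\ge0$ and $\sigma>0$,*
$$c\,B\,T^{-\nu/d}e^{-C\Lambda}\le e_T(R,\sigma)\le C\,B\,T^{-\nu/d}e^{-c\Lambda}.$$
*LCB with weight $B$ attains the upper bound. Consequently, for $\epsilon\le c\sigma$, the least $T$ with $e_T(R,\sigma)\le\epsilon$ is*
$$\Theta\Big((R/\sigma)^{d/\nu}\log\tfrac\sigma\epsilon+\big(\log\tfrac\sigma\epsilon\big)^{1+\frac d{2\nu}}\Big).$$

*Remark 5.11.* We have $\Lambda=\Theta(\min\{T(\sigma/R)^{d/\nu},\,T^{2\nu/(2\nu+d)}\})$, so there are three regimes. The regret follows the worst-case rate $RT^{-\nu/d}$ until it reaches $\sigma$. It then decays exponentially in $T(\sigma/R)^{d/\nu}$. Beyond $T\approx(R/\sigma)^{2+d/\nu}$, the adversary no longer matters.

*Remark 5.12.* The kernel $(1+\min\{x,y\})/2$ satisfies Assumption 5.7 with $d=1$ and $\nu=1/2$. Its process is a scaled Brownian motion plus an independent constant, which one evaluation reveals. The optimal expected error for minimizing Brownian motion with a fixed budget $T$ is therefore $\exp(-\Theta(\sqrt T))$.

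### 5.2 Discussions and limitations

#### 5.2.1 Connection with metric entropy

As $\epsilon\to0$, the metric entropy satisfies
$$\log\mathcal N(\epsilon)=\Theta\big(\epsilon^{-d/(\nu+d/2)}\big)\tag{2}$$
under Assumption 5.7 [10, Sec. 3.3]. For the SE kernel it is $\Theta\big((\log\frac1\epsilon)^{d+1}/(\log\log\frac1\epsilon)^d\big)$ [17]. The Appendix shows that $g_T=\Theta(T^{-\nu/d})$ and $\log(1/g_T)=\Theta(T^{1/d}\log T)$, respectively. Comparing with Theorems 5.6 and 5.10 gives a single formula.

**Corollary 5.13.** *For the SE and Matérn kernels on $[0,1]^d$, as $T\to\infty$,*
$$\log\frac1{e_T(0,1)}=\Theta\big(\log\mathcal N(g_T)\big).$$

#### 5.2.2 Scope of the results

We claim matching upper bounds only for the SE kernel and under Assumption 5.7. The budget is fixed and the criterion is the expectation, which can be dominated by rare events. Typical runs may converge faster, as in [8]. We count evaluations only and assume that the LCB subproblem is solved exactly. Our average is over the Gaussian process itself, whereas the experiments in [25] use norm-bounded interpolants of its samples.

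## 6 Conclusions

We have determined the average-case rate of noiseless efficient global optimization for the SE and Matérn kernels, and shown how it withstands an adversarial component. Metric entropy, used in [25] to bound the worst case, gives the order of the average-case exponent for both kernels. It remains open whether expected improvement attains these rates, and which other kernels satisfy Corollary 5.13.

## Appendix

### A. Proof of Lemma 5.3

Let $\Gamma\subset\mathcal X$ be a grid of mesh at most $e^{-\beta^2/(4d)}$ with at most $Ce^{\beta^2/4}$ points. Put $\xi=\min_\Gamma\Delta$. By (1) and (G3), $\mathbb E\xi\le C(R+\sigma)e^{-c\beta^2}$.

Let $\mathcal G$ be the event that $|F(x)-m_{t-1}(x)|\le Bs_{t-1}(x)$ for all $t\le T$ and $x\in\Gamma\cup\{x_t\}$. By Cauchy–Schwarz, $f$ contributes at most $Rs_{t-1}(x)$ to the left side. So (G1) gives $\mathbb P(\mathcal G^c)\le CTe^{-\beta^2/4}$.

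On $\mathcal G$, the choice of $x_t$ yields
$$F(x_t)-2Bs_{t-1}(x_t)\le\min_\Gamma(m_{t-1}-Bs_{t-1})\le\min_\Gamma F.$$
Thus $\Delta(x_t)\le\xi+2Bs_{t-1}(x_t)$. If also $r_{(T)}>2\xi$, then $\mathcal E$ holds. Therefore
$$r_{(T)}\mathbf 1_{\mathcal E^c}\le2\xi+2\|F\|_\infty\mathbf 1_{\mathcal G^c}.$$
Cauchy–Schwarz and (G3) finish the proof. ∎

### B. Proof of Lemma 5.4

Suppose that $w_n(E)>\eta$ for $E=\{\Delta\le\epsilon\}$. Choose $y_0,\dots,y_n\in E$ with maximal Gram determinant. Each $k_{y_i}$ is then at distance more than $\eta$ from the span of the others. Hence there are $u_1,\dots,u_n\in\mathcal H$ with $\|u_i\|_{\mathcal H}\le1/\eta$ and $u_i(y_l)=\delta_{il}$ for $0\le l\le n$.

Cover $\mathcal X$ by at most $(Cn/\eta)^d$ closed cubes of side at most $c\eta/n$, and let $Q_l$ be a cube containing $y_l$. By (1), for small $c$,
$$\|u_i\|_{\mathcal H}\le1/\eta,\qquad |u_i-\delta_{il}|\le\tfrac1{4n}\ \text{ on }Q_l.\tag{3}$$
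Since every $Q_l$ meets $E$,
$$\Big|\min_{Q_i}F-\min_{Q_0}F\Big|\le\epsilon\qquad(1\le i\le n).\tag{4}$$
There are at most $(Cn/\eta)^{2dn}$ tuples of cubes. It suffices to fix one tuple, fix functions satisfying (3), and show that (4) has probability at most $(4\epsilon/\eta)^n$.

Write $G=G'+\sum_it_iu_i$, where $\sum_it_iu_i$ is a standard Gaussian vector in $\operatorname{span}\{u_i\}$ and is independent of $G'$. By Hadamard's inequality, the density of $t$ is at most $\eta^{-n}$.

Fix $G'$, and suppose that $t$ and $t'$ both give (4). Let $i$ attain $D=\max_i|t_i-t_i'|$. By (3), the two values of $\min_{Q_i}F-\min_{Q_0}F$ differ by at least $D/2$. Hence $D\le4\epsilon$, and the admissible $t$ have volume at most $(4\epsilon)^n$. ∎

### C. Proof of Lemma 5.5

For multi-indices $\alpha\in\mathbb N_0^d$, put
$$\varphi_\alpha(x)=\frac{(\sqrt2x/\ell)^\alpha}{\sqrt{\alpha!}},\qquad\omega(x)=e^{-\|x\|_2^2/\ell^2}.$$
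Then $k(x,y)=\omega(x)\omega(y)\langle\varphi(x),\varphi(y)\rangle_{\ell_2}$, and $c\le\omega\le1$ on $\mathcal X$. It therefore suffices to prove the claim for the widths of $\varphi(E)$ in $\ell_2$.

Let $|\alpha|_1$ denote the sum of the entries of $\alpha$. Define an isometry $W:\ell_2\to\ell_2\otimes\ell_2$, the beam splitter of quantum optics, by
$$We_\alpha=\sum_{\alpha'\le\alpha}\Big(\tbinom{\alpha}{\alpha'}2^{-|\alpha|_1}\Big)^{1/2}e_{\alpha'}\otimes e_{\alpha-\alpha'}.$$
It satisfies $W\varphi(x)=\varphi(x/\sqrt2)\otimes\varphi(x/\sqrt2)$. Since $\sum_{a\ge b}\binom ab2^{-a}=2$, every unit vector $v$ satisfies
$$\operatorname{tr}\,W^*(vv^*\otimes I)W=\sum_{\alpha'}v_{\alpha'}^2\sum_{\alpha\ge\alpha'}\tbinom{\alpha}{\alpha'}2^{-|\alpha|_1}=2^d.\tag{5}$$

Suppose that $\varphi(E)$ lies within $\eta$ of an $n$-dimensional space. The map $\varphi(x)\mapsto\varphi(x/\sqrt2)$ is a diagonal contraction. So some orthogonal projection $P$ of rank at most $n$ satisfies $\|(I-P)\varphi(x/\sqrt2)\|\le\eta$ on $E$. Put $A=W^*((I-P)\otimes(I-P))W$. Then $A\succeq0$ and
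$$0\preceq I-A\preceq W^*(P\otimes I+I\otimes P)W.$$
By (5) and symmetry, $\operatorname{tr}(I-A)\le2^{d+1}n$. The eigenvectors of $I-A$ with eigenvalue at least $1/2$ thus span a space $V$ of dimension at most $2^{d+2}n$. For $x\in E$,
$$\tfrac12\operatorname{dist}(\varphi(x),V)^2\le\langle\varphi(x),A\varphi(x)\rangle\le\eta^4.\qquad∎$$

### D. Proof of Theorem 5.6

By scaling, take $\sigma=1$. Put $\lambda=T^{1/d}\log T$. The hypothesis allows us to assume that $T$ is large. Since $\alpha!\ge(|\alpha|_1)!\,d^{-|\alpha|_1}$,
$$\sum_{|\alpha|_1\ge D}\|\varphi_\alpha\|_\infty\le Ce^{-cD\log D},\qquad\text{and hence}\qquad w_n(\mathcal X)\le Ce^{-cn^{1/d}\log n}.\tag{6}$$

*Lower bound.* Let $D=\lfloor T^{1/d}\rfloor+1$. Given any $T$ points, some polynomial $p$ of degree less than $D$ in each variable vanishes on them and has $\|p\|_\infty=1$. Expanding in Chebyshev polynomials shows that its monomial coefficients are at most $C^D$. So $\|\omega p\|_{\mathcal H}\le e^{C\lambda}$, and $g_T\ge a:=e^{-C\lambda}$ after enlarging $C$.

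Now write $G=\omega\sum_\alpha\zeta_\alpha\varphi_\alpha$ with independent standard normal $\zeta_\alpha$. By (6) and Markov's inequality, for large $C'$ the terms with $|\alpha|_1\ge C'T^{1/d}$ contribute at most $a/2$ with probability at least $1/2$. The remaining $O(T)$ coefficients are all at most $ca$ in modulus with probability at least $e^{-CT\lambda}$. Thus $\phi(a)\le CT\lambda$, and Theorem 5.1 gives the lower bound.

*Upper bound.* We use an estimate from [9]. Among any $2n$ points of a set $E$, listed in any order, some point $x$ satisfies
$$\operatorname{dist}\big(k_x,\operatorname{span}\{k_y:y\text{ precedes }x\}\big)\le\sqrt{2w_n(E)}.\tag{7}$$
Indeed, the product of the squared distances is the Gram determinant. The largest $n$ eigenvalues sum to at most $2n$, and the others sum to at most $2nw_n(E)^2$. So the determinant is at most $(2w_n(E))^{2n}$. Applied to points that successively maximize $s_t$, (6) and (7) also give $g_T\le e^{-c\lambda}$.

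Set $\epsilon_i=\exp(-c_1\lambda2^i)$, with $c_1$ so small that $2w_{\lfloor T/4\rfloor}(\mathcal X)<\epsilon_0^4$. If the constant in the hypothesis is large enough, then $4B\le1/\epsilon_0$. On $\mathcal E$, a query with $\Delta(x_t)>\epsilon_0$ has $s_{t-1}(x_t)>\epsilon_0^2$. By (7), there are at most $T/2$ such queries.

Let $I=\lfloor\log_2T\rfloor$ and $n_i=\lceil c_2T2^{-i}\rceil$, where $c_2\le1$ is chosen below. Put $E_i=\{\Delta\le\epsilon_i\}$. By Lemma 5.4, outside an event of probability at most
$$\sum_{i\le I}\epsilon_i^{n_i/4}\le(I+1)e^{-c_1c_2T\lambda/4},$$
we have $w_{n_i}(E_i)\le\epsilon_i^{1/(4d+2)}$ for all $i\le I$. A fixed number of applications of Lemma 5.5 then gives $2w_{Kn_i}(E_i)<\epsilon_i^6$, with $K$ depending only on $d$.

On $\mathcal E$, a query with $\epsilon_{i+1}<\Delta(x_t)\le\epsilon_i$ has $s_{t-1}(x_t)>\epsilon_i^3$. By (7), there are at most $2Kn_i$ such queries. For small $c_2$ and large $T$, we have $\sum_{i\le I}2Kn_i<T/2$. Hence some query has $\Delta(x_t)\le\epsilon_{I+1}\le e^{-c_1T\lambda}$.

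By Cauchy–Schwarz and Lemma 5.3, the exceptional event and $\mathcal E^c$ contribute at most $C(R+1)\sqrt Te^{-cT\lambda}$. Since $R+1\le e^\lambda$, the upper bound follows. ∎

### E. Proof of Lemma 5.8

We first record three consequences of Assumption 5.7. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-2,2]^d$ and vanishes outside $[-3,3]^d$. For a dyadic cube $P$ with center $z_P$ and side $h_P$, let $\psi_P(x)=\psi((x-z_P)/h_P)$. Let $\Pi$ be the space of polynomials of degree less than $m=\lfloor\nu\rfloor+1$, and let $q=\dim\Pi$.

**Lemma E.1.**

*(a) Condition (1) holds.*

*(b) If the points $z_i$ lie in a cube of side $h$, and $\sum c_ip(z_i)=0$ for all $p\in\Pi$, then $\|\sum c_ik_{z_i}\|_{\mathcal H}\le Ch^\nu\sum|c_i|$.*

*(c) For finitely many distinct dyadic cubes $P$, we have $\|\sum c_Ph_P^\nu\psi_P\|_{\mathcal H}^2\le C\sum c_P^2$.*

*Proof.* Let $\rho=\nu+d/2$. By duality,
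$$\Big\|\sum c_ik_{z_i}\Big\|_{\mathcal H}^2\le C\int\Big|\sum c_ie^{\mathrm i\xi\cdot z_i}\Big|^2(1+\|\xi\|_2^2)^{-\rho}\,d\xi.$$
This gives (a) with $\kappa=\min\{\nu,1\}/2$. In (b), Taylor's theorem bounds the exponential sum by $C\min\{1,(h\|\xi\|_2)^m\}\sum|c_i|$. Integrating its square against $\|\xi\|_2^{-2\nu-d}$ gives the claim.

For (c), let $v_j$ be the part of the sum at level $j$, and let $\kappa_j^2$ be the sum of its squared coefficients. The supports at one level have bounded overlap. So $\|v_j\|_{H^r}\le Ch_j^{\rho-r}\kappa_j$ for each fixed integer $r\ge0$, and for real $r\ge0$ by interpolation. For $j\le j'$,
$$|\langle v_j,v_{j'}\rangle_{H^\rho}|\le\|v_j\|_{H^{2\rho}}\|v_{j'}\|_{L^2}\le C2^{-\rho(j'-j)}\kappa_j\kappa_{j'}.$$
Summing over $j$ and $j'$ proves (c). ∎

We now prove Lemma 5.8. On $\mathcal E$ the queries are distinct. We construct sets of queries $Z_0\subset Z_1\subset\cdots$ such that $Z_j$ has at most $q$ points in each cube of $\mathcal D_j$.

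For large $j$, let $Z_j$ consist of all queries. Given $Z_{j+1}$, consider in each cube of $\mathcal D_j$ the evaluation functionals on $\Pi$ at the points of $Z_{j+1}$. Keep a basis of their span with maximal volume, and let $Z_j$ be the set of kept points. By Cramer's rule, each discarded functional is a combination of the kept ones in its cube, with coefficients in $[-1,1]$.

Let $a_t$ be the least $j\ge0$ with $x_t\in Z_j$. By Lemma E.1(b), for some $C_0\ge1$, each $k_{x_t}$ lies within $C_0h_{a_t}^\nu$ of the span of those $k_{x_i}$ with $a_i<a_t$. The Gram determinant does not depend on the order of the points, so
$$\prod_ts_{t-1}(x_t)\le\prod_tC_0h_{a_t}^\nu.$$
Put $C_1=2^{\nu+3}C_0$. Let $b_t\ge0$ be the largest $j$ with $\Delta(x_t)\le C_1Bh_j^\nu$. On $\mathcal E$,
$$s_{t-1}(x_t)\ge\Delta(x_t)/(4B)\ge2C_0h_{b_t}^\nu.$$
Comparing the two bounds gives
$$T\le\nu\sum_t(b_t-a_t)\le\nu\sum_j\#\{t:a_t\le j\le b_t\}\le\nu q\sum_jM_j.\qquad∎$$

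### F. Proof of Theorem 5.9

Write $E_j=\{\Delta\le\theta h_j^\nu\}$, and let $Q_j(x)$ be the cube of $\mathcal D_j$ containing $x$. We choose $\theta$ at the end. No constant before that point depends on it.

**Step 1: witnesses.** A *witness sequence* for a continuous $F$ consists of points $y_0,\dots,y_p$ with depths $J=b_0\ge\dots\ge b_p\ge0$ such that:

- **(W1)** $y_0$ minimizes $F$, and $y_i\in E_{b_i}$ for all $i$.
- **(W2)** $|y_i-y_l|>h_{b_i}$ whenever $l\ne i$.
- **(W3)** For $j\le J$, each point of $E_j$ is within $h_j$ of a witness of depth at least $j$.

Such a sequence exists. Start from a minimizer, and for $j=J,\dots,0$ keep appending points of $E_j$ that are farther than $h_j$ from all earlier witnesses.

By (W2), the cubes $L_i=Q_{b_i+3}(y_i)$ are disjoint. Let $\mathcal T$ be the tree of all dyadic cubes containing some $L_i$. Its leaves are the $L_i$. Put $n=\#\mathcal T$. By (W3),
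$$\sum_{j\le J}N_j\le3^dn.\tag{8}$$

**Step 2: plateaus.** For $i\ge1$, call a level $j\ge0$ *clear for $i$* if every witness $y_l$ within $8h_j$ of $y_i$ satisfies $l\ge i$ and $|y_l-y_i|\le h_j$. Level $b_i+3$ is clear by (W2). Let $a_i$ be the least clear level, and put $P_i=Q_{a_i}(y_i)$ and $\psi_i=\psi_{P_i}$.

The function $\psi_l$ equals $1$ within distance $h_{a_l}$ of $y_l$, and vanishes at distance $4h_{a_l}$ or more. So for every witness $y_i$ and every $l\ge1$,
$$\text{either}\quad i\ge l\ \text{ and }\ \psi_l(y_i)=1,\qquad\text{or}\quad|y_i-y_l|>8h_{a_l}.\tag{9}$$
By (W2), the side of $L_i$ is less than $|y_i-y_l|/8$ for $l\ne i$. Hence
$$\psi_i=1\ \text{ on }L_i\quad(i\ge1),\qquad\psi_l=0\ \text{ on }L_i\quad(l>i\ge0).\tag{10}$$

The *type* of the sequence is the tree $\mathcal T$ with the unordered set of cubes $\{P_1,\dots,P_p\}$ marked. Every cube between $L_i$ and $P_i$ has $y_i$ as its earliest witness. So the $P_i$ are distinct, $P_i$ is the smallest marked cube containing $L_i$, and $L_0$ lies in no marked cube. The type therefore determines $L_0$ and all pairs $(P_i,L_i)$.

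Let $A_\tau$ be the set of continuous functions having a witness sequence of type $\tau$. It is a projection of a Borel set, and hence universally measurable.

**Step 3: branch lengths.** Call $Q\in\mathcal D_j$ *crowded* if two witnesses within $9h_j$ of $Q$ are more than $h_j$ apart. We claim that there are at most $Cp$ crowded cubes over all levels. The argument is the one behind well-separated pair decompositions [4].

Put $Y_j=\{y_0\}$ for $j\le0$. For $j\ge1$, let $Y_j\supset Y_{j-1}$ be a maximal set of witnesses with mutual distances above $h_j$. If $Q\in\mathcal D_j$ is crowded, its two witnesses lie within $h_j/2$ of two distinct points of $Y_{j+1}$. These points are at most $20h_j$ apart, so they are not both in $Y_{j-5}$. Thus a point of $Y_{j+1}\setminus Y_{j-5}$ lies within $10h_j$ of $Q$. Each of $y_1,\dots,y_p$ plays this role at no more than six levels, and for boundedly many cubes per level. This proves the claim.

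Now let $Q\in\mathcal T\cap\mathcal D_j$ be uncrowded. It contains a witness $y$ of depth at least $j-3$. Let $y_i$ be the earliest witness within $9h_j$ of $Q$. Then $|y_i-y|\le h_j$ and $b_i\ge j-3$. If $i\ge1$, then $j$ is clear for $i$, so $a_i\le j\le b_i+3$. Each pair $(i,j)$ arises from at most $3^d$ cubes. Therefore
$$n-Cp\le3^d\Big(J+4+\sum_{i\ge1}(b_i-a_i+4)\Big).\tag{11}$$

**Step 4: modifications.** For each type $\tau$ that occurs, let $U_\tau$ consist of the functions $u=\sum_{i\ge1}t_i\psi_i$ in which $t_i$ is a multiple of $2\theta h_{b_i}^\nu$ lying in $[0,h_{a_i}^\nu]$. By (10), different coefficient vectors give different functions. Lemma E.1(c) and (11) yield
$$\|u\|_{\mathcal H}^2\le Cp,\qquad\#U_\tau\ge\prod_{i\ge1}\frac{2^{\nu(b_i-a_i)}}{2\theta}\ge\frac{2^{\nu(3^{-d}n-J)}}{(2\theta)^pC^{p+1}}.\tag{12}$$

**Step 5: recovery.** Fix a continuous function $F'$, integers $n$ and $p$, and $0<\eta\le1$. We show that, among types with these values of $n$ and $p$,
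$$\#\{(\tau,u):u\in U_\tau,\ F'+u\in A_\tau\}\le C_\eta^{p+1}e^{2\eta n}.\tag{13}$$
Consider such a pair, together with a witness sequence of type $\tau$ for $F=F'+u$.

*(i) The type determines $u$.* Suppose that $\tilde F=F'+\tilde u\in A_\tau$ for another $\tilde u\in U_\tau$. Let $i$ be the first index with $t_i\ne\tilde t_i$. By (10), $F=\tilde F$ on $L_0$, and $F-\tilde F=t_i-\tilde t_i$ on $L_i$. Both functions attain their minimum in $L_0$, so their minima agree. Both come within $\theta h_{b_i}^\nu$ of this minimum on $L_i$. Hence $|t_i-\tilde t_i|\le\theta h_{b_i}^\nu$, which contradicts the spacing of the coefficients.

*(ii) Low points of $F'$ occur only at distances where there are witnesses.* Suppose that $F'(x)\le F'(y_i)$ and $|x-y_i|>2h_{b_i}$. We claim that some witness $y'$ satisfies
$$\tfrac12|x-y_i|\le|y'-y_i|\le2|x-y_i|.\tag{14}$$
If $F(x)\le F(y_i)$, then $x\in E_{b_i}$, and (W3) supplies a suitable $y'$ within $h_{b_i}$ of $x$. Otherwise $u(x)>u(y_i)$, so $\psi_l(x)>\psi_l(y_i)$ for some $l$. Then the second alternative in (9) holds, and
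$$|x-y_l|<4h_{a_l}<\tfrac12|y_i-y_l|.$$
So $y'=y_l$ satisfies (14).

*(iii) Few trees are possible.* Call a cube of $\mathcal T$ *special* if it is the root, is a leaf, is crowded, or has at least two children in $\mathcal T$. By Step 3, the number $M$ of special cubes is at most $C(p+1)$.

Let $Q'\in\mathcal D_{j'}$ be special and not the root. Let $Q\in\mathcal D_j$ be its nearest special proper ancestor, and let $Q^+$ be the child of $Q$ containing $Q'$. Let $x$ be a minimizer of $F'$ on the closure of $Q^+$, chosen by a fixed rule. Take a witness $y_i$ with $L_i\subset Q'$. We claim that
$$|x-y_i|\le16h_{j'}.$$
Suppose not. Since $2h_{b_i}\le16h_{j'}$ and $|x-y_i|\le h_{j+1}$, part (ii) gives a witness $y'$ with $8h_{j'}<|y'-y_i|\le h_j$. Choose $j''$ with $h_{j''}<|y'-y_i|\le2h_{j''}$. Then $j<j''<j'$ and $Q_{j''}(y_i)$ is crowded. This contradicts the choice of $Q$.

So, given $F'$, $Q$ and $j'-j$, there are at most $C$ possibilities for $Q'$. The special cubes form a rooted tree, which has at most $4^M$ shapes. The level differences along its edges are $M-1$ positive integers with sum $n-1$. Finally, the marks can be placed in at most $\binom np$ ways. The number of types is thus at most
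$$\sum_{2\le M\le C(p+1)}C^M\binom{n-2}{M-2}\binom np.$$
Since $\binom nr\le\eta^{-r}e^{\eta n}$, this and (i) prove (13).

**Step 6: probability.** Let $\mu$ be the law of $f+G$. Integrating (13) with respect to $\mu$ gives, for fixed $n$ and $p$,
$$\sum_\tau\sum_{u\in U_\tau}\mu(A_\tau-u)\le C_\eta^{p+1}e^{2\eta n}.$$
By (G2) and (12), after enlarging $C_\eta\ge1$,
$$\sum_\tau\mu(A_\tau)^{1+\eta}\le(2\theta)^pC_\eta^{p+1}e^{2\eta n}\,2^{\nu J-\nu3^{-d}n}.\tag{15}$$
There are at most $K^n$ types with $n$ cubes, where $K=2^{2^d+1}$, because each cube specifies its children and whether it is marked. Also, every $z\ge0$ satisfies
$$z\le(2K)^{-n}+(2K)^{\eta n}z^{1+\eta}.$$
Fix $\eta$ so small that $(2K)^\eta e^{2\eta}\le2^{\nu3^{-d}/2}$, and then set $\theta=1/(4C_\eta)$. Summing (15) over $p$ gives
$$\sum_{\tau:\,\#\mathcal T=n}\mu(A_\tau)\le2^{-n}+C\,2^{\nu J-\nu3^{-d}n/2}.$$
By (8), summing over $n\ge3^{-d}v$ completes the proof. ∎

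### G. Proof of Theorem 5.10

Put $\beta=T^{\nu/(2\nu+d)}$. Then $B=R+\sigma\beta$, $\Lambda\le\beta^2$, and
$$\sigma=BT^{-\nu/d}\Lambda^{\nu/d}.\tag{16}$$

*Upper bound.* By Lemma 5.3, and because $\beta^2$ is a positive power of $T$,
$$\mathbb E[r_{(T)}\mathbf 1_{\mathcal E^c}]\le CBT^{-\nu/d}e^{-c\Lambda}.$$
On $\mathcal E$ we apply Lemma 5.8 twice. First, $M_j\le2^{jd}$, and $M_j=0$ when $C_1Bh_j^\nu<r_{(T)}$. This gives
$$r_{(T)}\le CBT^{-\nu/d}\quad\text{on }\mathcal E.\tag{17}$$

Second, let $j_0\ge0$ be the least integer with $C_1Bh_{j_0}^\nu\le\sigma\theta$, so that $2^{j_0d}\le C(B/\sigma)^{d/\nu}$. Let $N_l$ be the counts of Theorem 5.9 for $F/\sigma=f/\sigma+G$. Then
$$M_{j_0+l}\le2^{j_0d}N_l,\qquad\sum_{j<j_0}M_j\le2^{j_0d}N_0.$$
If $r_{(T)}>\sigma h_J^\nu$, then $M_{j_0+l}=0$ for $l\ge J$, and Lemma 5.8 gives $\sum_{l\le J}N_l\ge c\Lambda$. Take $J=\lfloor c'\Lambda\rfloor$ with $c'$ small. By Theorem 5.9, this last event has probability at most $Ce^{-c\Lambda}$. Using (16) and (17),
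$$\mathbb E[r_{(T)}\mathbf 1_{\mathcal E}]\le\sigma2^{-\nu J}+CBT^{-\nu/d}e^{-c\Lambda}\le CBT^{-\nu/d}e^{-c''\Lambda}.$$

*Lower bound.* Split $\mathcal X$ into $\lceil(2T)^{1/d}\rceil^d$ equal cubes, and place a smooth nonnegative bump of height one inside each. By scaling, each bump has norm at most $CT^{\nu/d}$. Any $T$ points miss the supports of at least half of the bumps, so $g_T\ge cT^{-\nu/d}$. Piecewise polynomial interpolation on a grid and Lemma E.1(b) give the reverse bound $g_T\le CT^{-\nu/d}$.

If $R\le\sigma\beta$, then $B\le2\sigma\beta$ and $\Lambda\ge c\beta^2$. Corollary 5.2 and (2) give
$$e_T(R,\sigma)\ge\sigma e^{-C\beta^2}\ge cBT^{-\nu/d}e^{-C'\Lambda}.$$

If $R>\sigma\beta$, then $B\le2R$. Let $f$ be a uniformly chosen bump multiplied by $-A$, where $A=cRT^{-\nu/d}$, so that $\|f\|_{\mathcal H}\le R$. Given $G$ and the seed, with probability at least $1/2$ the run on $\sigma G$ misses the support of $f$. In that case the run on $f+\sigma G$ is identical. If also $\sigma\|G\|_\infty\le A/4$, its regret is at least $A/2$. By Proposition 4.4 and (2), $\phi(a)\le C(1+a^{-d/\nu})$. Hence
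$$e_T(R,\sigma)\ge\tfrac A4e^{-\phi(A/(4\sigma))}\ge cBT^{-\nu/d}e^{-C\Lambda}.$$

*Complexity.* By (16), the two bounds read
$$c\sigma\Lambda^{-\nu/d}e^{-C\Lambda}\le e_T(R,\sigma)\le C\sigma\Lambda^{-\nu/d}e^{-c\Lambda}.$$
For $\epsilon/\sigma$ small, regret $\epsilon$ thus requires $\Lambda\ge c\log(\sigma/\epsilon)$, and it is achieved once $\Lambda\ge C\log(\sigma/\epsilon)$. Since $\Lambda=\Theta(\min\{T(\sigma/R)^{d/\nu},\,T^{2\nu/(2\nu+d)}\})$, solving for $T$ gives the stated order. ∎
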